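# RANDOM SEARCH ON A SIMPLEX: A SUBEXPONENTIAL LAW

Claude

*Autonomous unpublished manuscript*

We determine the cost of local random search, under the best possible step size rule, on one linear program: minimize the mean of the coordinates on a simplex in $R^n$. The starting point is uniform. Samples are isotropic normal or uniform on a hypercube, centered at the current point; every feasible improvement is accepted, and infeasible samples are rejected and counted. For large $n$ and small $\epsilon$, every rule needs, with probability at least $1/2$, $\exp(c\sqrt{n\log\min(1/\epsilon,n)})$ iterations to reach accuracy $\epsilon$. For $\epsilon\ge\exp(-n^{1/10})$, a simple rule that knows the optimal value attains this bound, up to the constant in the exponent.

&nbsp;

Solis and Wets [1] prove that local random search, with step sizes kept away from zero, converges on problems with compact convex level sets, constrained or not. They also observe, as had Schumer and Steiglitz [2], that minimizing $x^T x$ without constraints takes a number of steps proportional to the dimension. They propose the distribution of the number of steps as the basis for a theory of efficiency. One may hope that, with a good enough step size rule, their convergence theorem holds with a bound polynomial in the dimension, at least on simple convex problems.

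We show that it does not, and we find the true order of the exponent on the following problem:

**P** *Minimize $f(x)=n^{-1}\sum_i x_i$ on $S=\{x\in R^n \mid x\ge 0,\ \sum_i x_i\le n\}$.*

The minimum is 0 and the optimality region is $R_\epsilon=\{x\in S\mid f(x)<\epsilon\}$. Let $q$ be either the standard normal density or the uniform density on $[-\sqrt3,\sqrt3]$.

**Local search algorithm.**

*Step 0.* Draw $x^0$ uniformly from $S$ and set $k=0$.

*Step 1.* Choose $\sigma_k>0$. Draw $w^k$ with independent coordinates of density $q$, and put $\xi^k=x^k+\sigma_kw^k$.

*Step 2.* If $\xi^k\in S$ and $f(\xi^k)<f(x^k)$, put $x^{k+1}=\xi^k$ (a *success*). Otherwise put $x^{k+1}=x^k$. Increase $k$ by one and go to Step 1.

In the version *with reversals*, $2x^k-\xi^k$ is tried when $\xi^k$ fails. Our results cover both versions. A *step size rule* is any measurable, possibly randomized, choice of $\sigma_k$ from the past. It may use $x^k$ and full knowledge of P. Algorithms 1 and 2 of [1], with the bias vector set to zero and the feasibility test included, are of this form. Put
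$$N=\min\{k\mid x^k\in R_\epsilon\},\qquad L=\log\min(1/\epsilon,n).$$
We prove that the best achievable $\log N$ is of order $\sqrt{nL}$, for $\exp(-n^{1/10})\le\epsilon\le\epsilon_0$ and $n$ large. For $\epsilon=1/n$ the cost is $\exp\Theta(\sqrt{n\log n})$.

Informally, the reason is the following. Suppose that about $U\sqrt n$ coordinates lie within one step of zero, so that a sample is feasible with probability $\exp(-\Theta(U\sqrt n))$. A success pushes these coordinates up and all the others down. The two effects nearly cancel, and a large coordinate falls about $U^2$ times faster than $f$. Since $f$ can fall by at most 1, coordinates that start well above $U^2$ are left behind, and they form a fraction $\exp(-\Theta(U^2))$ of the total. Hence $U^2$ must be at least of order $L$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is large. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in $\epsilon$ and in the rule.

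## A single success

We begin with three reductions.

First, at most one of $x\pm\sigma w$ improves $f$. By symmetry, reversals double the probability of success and do not change the law of the new point given success.

Second, both theorems concern only the first $\exp(n^{0.6})$ iterations. With high probability no normal variable drawn in that time exceeds $n^{1/3}$ in absolute value. We therefore replace the normal density by its normalized restriction to $[-n^{1/3},n^{1/3}]$. In both cases $q$ is then even, log-concave and supported in this interval. It has variance $1-o(1)$, and $\int e^{tw}q(w)\,dw\le e^{t^2/2}$.

Third, we write $x_i^0=nX_i/(X_1+\dots+X_{n+1})$ with independent standard exponential $X_i$. With high probability
$$f(x^0)\ge0.9\quad\text{and}\quad 0.9X_i\le x_i^0\le1.1X_i\ \text{ for all } i.\tag{1}$$

Now fix $x\in S$ and $\sigma>0$, and put $a_i=x_i/\sigma$. For $a\ge0$ define
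$$F(a)=\int_{-a}^\infty q(w)\,dw,\qquad r(a)=\frac1{F(a)}\int_{-a}^\infty wq(w)\,dw=\frac1{F(a)}\int_a^\infty wq(w)\,dw,$$
and let
$$\Lambda=\sum_i\log\frac1{F(a_i)},\qquad Q=\sum_i r(a_i).$$
We have $F\ge1/2$, the function $r$ is nonincreasing, and
$$r(a)\le Ce^{-a^2/2},\qquad r(a)\le C(1-F(a))^{0.9},\tag{2}$$
the second bound by Hölder's inequality.

The sample is nonnegative with probability $e^{-\Lambda}$. Given this, the coordinates of $w$ are independent variables $W_i$, where $W_i$ has density $q/F(a_i)$ on $[-a_i,\infty)$ and mean $r(a_i)$. The sample is then a success exactly when $Y=\sum_iW_i<0$.

**LEMMA 1.** *Suppose that $\Lambda\le n^{0.6}$. For a suitable sequence $\delta_n\to0$ and constants $c$ and $C\ge1$, put*
$$\beta^+=(1+\delta_n)\frac Qn+\frac C{\sqrt n},\qquad \beta^-=\max\Big\{(1-\delta_n)\frac Qn-\frac C{\sqrt n},\ \frac c{\sqrt n}\Big\}.$$
*Then $\beta^+=o(n^{-1/3})$. If $H$ is the distribution function of the sum of the $W_i$, with at most two terms omitted, then*
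$$\beta^-\le(\log H)'(t)\le\beta^+\qquad\text{for }|t|\le c\sqrt n.$$
*Moreover $P[Y<0]\ge cn^{-1/2}\exp(-2Q^2/n)$.*

PROOF. We have $\sum_i(1-F(a_i))^{0.9}\le n^{0.1}\Lambda^{0.9}\le n^{0.64}$. Thus $Q\le Cn^{0.64}$, which gives the first assertion. Hölder's inequality also gives $\operatorname{Var}W_i=1+o(1)+O((1-F(a_i))^{0.9})$, so that $\operatorname{Var}Y=(1+o(1))n$.

Multiply the density of each $W_i$ by $e^{-bw}$ and renormalize. For $0\le b\le n^{-0.35}$ this changes each density, and hence each variance, by a factor $1+o(1)$. The derivative in $b$ of the mean of $Y$ is minus its variance. Hence the mean vanishes for some $b=(1+o(1))Q/n$. Let $h$ be the density of $Y$ for this $b$. It is log-concave, and $H'(t)=E[e^{-bY}]e^{bt}h(t)$. Therefore
$$\frac{H(t)}{H'(t)}=\int_0^\infty e^{-bs}\,\frac{h(t-s)}{h(t)}\,ds.\tag{3}$$

A log-concave density on the line with mean 0 and variance 1 is at most $C$ everywhere and at least $c$ on a fixed neighborhood of 0 [3, §5]. By scaling and concavity, $h\ge c/\sqrt n$ and $|(\log h)'|\le C/\sqrt n$ on $[-2c\sqrt n,2c\sqrt n]$.

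Let $|t|\le c\sqrt n$. The integral (3) is at most $1/h(t)\le C\sqrt n$. By concavity $h(t-s)/h(t)\le e^{Cs/\sqrt n}$ for all $s\ge0$, so it is also at most $1/(b-C/\sqrt n)$ when $b>C/\sqrt n$. With $b'=b+C/\sqrt n$, it is at least
$$\int_0^{c\sqrt n}e^{-b's}\,ds\ge\frac1{b'+1/(c\sqrt n)}.$$
These are the bounds on $(\log H)'$. Omitting two terms changes the mean and variance by $O(1)$ and does not affect the argument.

Finally $H(0)\ge H'(0)/\beta^+\ge e^{-bQ}h(0)$, by Jensen's inequality and $\beta^+\le1$. ∎

Assume that $\Lambda\le n^{0.6}$, and let $y$ be the new point, conditioned on success. We record three consequences.

*The decrease.* Put $\Delta=n(f(x)-f(y))/\sigma$. Then $P[\Delta>t]=H(-t)/H(0)$. Since $H$ is log-concave and $\beta^+\ge n^{-1/2}$,
$$P[\Delta>t]\le e^{-\beta^-t}\quad(t\ge0),\qquad P[\Delta>c/\beta^+]\ge1/2.\tag{4}$$

*One coordinate.* For $u\ge0$ let $K_\beta(u,\cdot)$ be the law of $u+\sigma w$, where $w$ has density proportional to $q(w)e^{-\beta w}$ on $[-u/\sigma,\infty)$. (The kernel $K_0$ is a one-dimensional form of the speedy walk of [4].) Since $q$ is log-concave, $K_\beta(u,\cdot)$ increases with $u$ in likelihood ratio. Thus $K_\beta$ maps nonincreasing functions to nonincreasing ones, and likewise for nondecreasing functions.

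Given success, $w_i$ has density proportional to $q(w)H_i(-w)$ on $[-a_i,\infty)$, where $H_i$ omits the $i$th term. By Lemma 1 this density is at most $Cq$. Comparing likelihood ratios gives, in the stochastic order,
$$K_\beta(x_i,\cdot)\ \le\ \text{law of }y_i\ \le\ K_{\beta'}(x_i,\cdot)\qquad\text{for }\beta\ge\beta^+,\ \beta'\le\beta^-.\tag{5}$$
Truncation on the left only increases a mean, so in particular
$$-2\sigma\beta^+\le E\,y_i-x_i\le\sigma r(a_i).\tag{6}$$

*Dependence.* Independent variables with log-concave densities are negatively associated given their sum, for almost every value of the sum [5, Theorem 2.8]. Add a variable $W_0$ uniform on $[0,n^2]$. For small $t$, conditioning on $W_0+Y=t$ gives the $W_i$ their law given $Y\le t$. Letting $t\to0$ shows that $y_1,\dots,y_n$ are negatively associated. Thus their covariances are nonpositive, and
$$E\prod_i g_i(y_i)\le\prod_iE\,g_i(y_i)\tag{7}$$
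whenever the $g_i\ge0$ are all nondecreasing or all nonincreasing.

## The lower bound

**COMPLEXITY THEOREM (LOWER BOUND).** *There are absolute constants $c,\epsilon_0,n_0>0$ such that, for $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and every step size rule, the local search algorithm applied to* P *satisfies*
$$P\big[N>\exp(c\sqrt{nL})\big]\ge1/2.$$

PROOF. Let $1\le U\le\sqrt{\log n}$, to be chosen below, and put $M=U\sqrt n$. Call an iteration *cheap* if $\Lambda\le M$. Any other iteration succeeds with probability at most $2e^{-M}$. With high probability, therefore, the first $e^{M/2}$ iterations coincide with those of a modified process in which only cheap iterations may succeed. We show that with probability $3/4-o(1)$ the modified process never enters $R_\epsilon$.

At least half the coordinates of a point of $S$ are at most 2. If $\sigma\ge2$, then $\Lambda\ge(n/2)\log(1/F(1))>M$. Thus $\sigma<2$ in every cheap iteration.

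*(i) A potential.* Let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered coordinates, and put
$$\omega_j=\min\{1,(M/j)^{1/4}\},\qquad\Phi(x)=\frac1n\sum_j\omega_jx_{(j)}.$$
Then $0\le\Phi\le f$. Among all ways of assigning the weights to the coordinates, the one defining $\Phi$ gives the smallest sum. We claim that in a cheap iteration, given success,
$$E\,\Phi(y)-\Phi(x)\le\frac\sigma n\,(CM-cQ).\tag{8}$$

Number the coordinates so that $x_1\le\dots\le x_n$. Then $j(1-F(a_j))\le\Lambda\le M$, and (2) gives
$$r(a_j)\le C\min\{1,(M/j)^{0.9}\}.\tag{9}$$
Since $0.9+1/4>1$, we obtain from (6)
$$E\sum_j\omega_j(y_j-x_j)\le\sigma\sum_j\omega_jr(a_j)\le C\sigma M.\tag{10}$$
In the uniform case $r(a)\le2\sqrt3(1-F(a))$. Then $Q\le CM$, and (8) follows from (10).

In the normal case we use the gain from reordering. Pair each $l\ge3M$ with $l'=\lfloor l/2\rfloor$, so that $\omega_{l'}-\omega_l\ge c\,\omega_l$. These pairs are the edges of a forest of maximum degree 3, and so they split into three matchings. Within one matching, exchange the weights of every pair with $y_{l'}>y_l$. Averaging the three resulting bounds gives
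$$n\Phi(y)\le\sum_j\omega_jy_j-c\sum_{l\ge3M}\omega_l\,(y_{l'}-y_l)_+.\tag{11}$$

Fix $l$ and put $a=a_l$. We may assume $a\le n^{1/3}$, since otherwise $r(a)=0$. On the event
$$w_{l'}\in[a/2+1,\ a/2+2],\qquad w_l\in[-a/2,\ -a/2+1/2],$$
we have $y_{l'}-y_l\ge\sigma/2$. By Lemma 1, the distribution function of the sum of the other $n-2$ terms varies by a factor $1+o(1)$ on $[-2n^{1/3},2n^{1/3}]$. Hence conditioning on $Y<0$ changes the joint density of $(W_{l'},W_l)$ by a factor $1+o(1)$. Using (2), the event has conditional probability at least
$$c\,e^{-(a/2+2)^2}\ge c\,e^{-a^2/3}\ge c\,r(a)^{2/3}.$$
By (9), $\omega_l\ge c\,r(a)^{1/3}$. Thus $\omega_lE(y_{l'}-y_l)_+\ge c\sigma r(a_l)$. The indices $l<3M$ contribute at most $CM$ to $Q$, so (10) and (11) prove (8).

*(ii) The total drift is bounded.* By (8) and (4),
$$E[\Phi(x)-\Phi(y)]\ge\sigma\Big(c\beta^+-\frac{CU}{\sqrt n}\Big),\qquad E[f(x)-f(y)]\ge\frac{c\sigma}{n\beta^+}.$$
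The inequality of the means gives $CU/\sqrt n\le c\beta^+/2+C'U^2/(n\beta^+)$. For a large enough constant $C_1$, the function $G=C_1U^2f+\Phi$ therefore satisfies
$$E[G(x)-G(y)]\ge c\,\sigma\beta^+.$$
Let $\Gamma$ be the sum of $\sigma\beta^+$ over all successes of the modified process. Since $0\le G\le C_1U^2+1$, summing over the iterations yields
$$E[\Gamma\mid x^0]\le C_2U^2\tag{12}$$
with an absolute constant $C_2\ge1$.

*(iii) The large coordinates stay large.* Choose $U^2=L/(100C_2)$. This is at least 1 for suitable $\epsilon_0$ and $n_0$. Let
$$I=\{i\mid x_i^0\ge10C_2U^2\}=\{i\mid x_i^0\ge L/10\}.$$
By (1) and Chebyshev's inequality, with high probability $|I|\ge\frac12ne^{-L/5}\ge\frac12n^{0.8}$. Fix such an $x^0$, and let $Z_k$ be the average of $x_i^k$ over $i\in I$.

Given the past and a success, the increment of $Z_k$ has mean at least $-2\sigma\beta^+$, by (6). Its variance is at most $C\sigma^2/|I|$, because the covariances are nonpositive. Center the increment at each success, and let $\tilde Z_k$ be the sum of the centered increments. This is a martingale, and
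$$Z_k\ge10C_2U^2-2\Gamma+\tilde Z_k.$$
Since $\sigma<2$ and $\beta^+\ge n^{-1/2}$, we have $\sigma^2\le2\sqrt n\,\sigma\beta^+$. By (12),
$$\sup_kE\tilde Z_k^2\le C\sqrt n\,U^2/|I|=o(1).$$
Doob's inequality shows that with high probability $\tilde Z_k\ge-1$ for all $k$. Markov's inequality gives $\Gamma\le4C_2U^2$ with probability at least $3/4$. When both hold, $Z_k\ge1$ for all $k$, and so
$$f(x^k)\ge|I|/n\ge\tfrac12e^{-L/5}>e^{-L}\ge\epsilon.$$
As $M/2=c\sqrt{nL}$, the theorem follows. ∎

We compare this with earlier work. For $x^Tx$, Jägersküpper [6] proved a lower bound linear in $n$ for isotropic sampling under any step size rule, and a matching upper bound; see also Akimoto, Auger and Glasmachers [7]. Zabinsky *et al.* [8] obtained a polynomial bound for improving hit-and-run on positive definite quadratic programs.

It is also known that a search which accepts only improvements can be slowed or stopped at an edge. Oyman, Beyer and Schwefel [9] studied this on ridges, and Arnold and Brauer [10] for a linear objective with one linear constraint. Glasmachers [11] proved premature convergence results for a particular success-based rule. Chotard, Auger and Hansen [12] analyzed a nonmonotone method with one linear constraint. These works, which are the closest to ours, concern a single edge or constraint, or a particular rule. Uniform sampling of the whole feasible set is exponentially slow on linear objectives [13]; on P it needs $\epsilon^{-n}$ samples on average. We know of no earlier superpolynomial bound for a linear program that holds for all step size rules from a uniformly distributed start.

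The obstacle is not lack of information. Linear optimization with only a feasibility test is possible in polynomial time, for instance by simulated annealing [14], and the worst-case number of tests over well-bounded convex bodies is quadratic in $n$ up to logarithms [15].

## Attaining the bound

Let $C_*$ be a large absolute constant. In this section put $U^2=C_*L$ and $T=\lceil n/U^2\rceil$.

**HALVING RULE.** Let $m_s=2^{-s}$. While $m_s/2<f(x^k)\le m_s$, the algorithm is in *stage* $s$ and uses $\sigma_k=m_s/\sqrt T$.

The difficulty in the analysis is a feedback effect. Coordinates near zero increase $Q$. This increases the downward drift $\beta^\pm$, which brings more coordinates near zero. To first order the gain of this loop is exactly one. The same criticality occurs in the diffusion on a half-line studied by Calvez *et al.* [16], whose drift is proportional to the density at the boundary; we use that model only as a guide. We shall show that a fixed fraction of the coordinates is always far from zero, and that this keeps the gain below one.

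From now on a *step* means a success, and $x^0,x^1,\dots$ denote successive accepted points.

**LEMMA 2.** *Fix an initial point $x$, a step size $\sigma$, numbers $\beta_1,\dots,\beta_l$ and nonincreasing functions $g_i>0$. Put $\mathcal K=K_{\beta_1}\cdots K_{\beta_l}$. Let $\mathcal E$ be the event that, for each $j\le l$, the $j$th step is taken with step size $\sigma$, with $\Lambda\le n^{0.6}$ and with $\beta^+\le\beta_j$. Then*
$$E\Big[1_{\mathcal E}\prod_ig_i(x_i^l)\Big]\le\prod_i\mathcal Kg_i(x_i).$$
*Consequently, outside an event of probability $\exp(-\log^2n)$, the event $\mathcal E$ implies*
$$\sum_i\log g_i(x_i^l)\le\sum_i\log\mathcal Kg_i(x_i)+\log^2n.\tag{13}$$
*The same holds for nondecreasing $g_i$ if the condition $\beta^+\le\beta_j$ is replaced by $\beta^-\ge\beta_j$.*

PROOF. The functions $K_{\beta_{j+1}}\cdots K_{\beta_l}g_i$ are monotone in the same direction as the $g_i$. Evaluate them at $x_i^j$, take the product over $i$, and multiply by the indicator that the first $j$ steps satisfy the conditions. By (5) and (7) this is a supermartingale in $j$. Markov's inequality then gives (13). ∎

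**COMPLEXITY THEOREM (UPPER BOUND).** *There are absolute constants $C_*,C,\epsilon_0,n_0>0$ such that, for $n\ge n_0$ and $\exp(-n^{1/10})\le\epsilon\le\epsilon_0$, the local search algorithm with the halving rule, applied to* P*, satisfies*
$$P\big[N\le\exp(C\sqrt{nL})\big]\ge0.99.$$

PROOF. It suffices to complete the stages with $m_s\ge\epsilon$, of which there are at most $2n^{0.1}$. Within a stage write $m=m_s$. A step lowers $f$ by at most $\sigma n^{1/3}=o(m)$. Given (1), no stage is skipped, and the first point $z^s$ of stage $s$ satisfies $f(z^s)\ge0.9m$. For the current point let $\nu(t)$ be the number of coordinates not exceeding $t$.

Put $\bar\beta=B/\sqrt T$, and call a step *regular* if it is taken with $\Lambda\le n^{0.6}$ and $\beta^+\le\bar\beta$. The constant $B$ is chosen in (iv). The constants $c_1,c_2,c_3,\varphi$ below depend on neither $B$ nor $C_*$. We choose $C_*$ after all of these, so that $U$ is as large as we need.

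Parts (i)–(iv) establish properties of any point reached by regular steps only. Part (v) shows that the next step is then regular. Each property holds outside certain exceptional events, one for each stage, starting offset, length and test function used. By (ii) there are only polynomially many of these. Unless stated otherwise each has probability at most $\exp(-\log^2n)$. Outside their union, induction shows that all steps are regular.

*(i) The drift is not too small.* We first show that
$$K_0^T(u,[0,\sigma])\ge c/\sqrt T\qquad\text{for }u\le2m.\tag{14}$$
Take $\sigma$ as the unit of length, so that $m=\sqrt T$. The chain $K_0$ dominates the random walk with step density $q$. Started in $[0,1]$, it therefore exceeds $2\sqrt T$ at time $T$ with probability at least $c$, by the Berry–Esseen theorem. Its second moment grows by at most $C$ per step, since $a\,r(a)\le C$. Hence at time $T$ it lies in $J=[2\sqrt T,C\sqrt T]$ with probability at least $c/2$.

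The kernel $K_0$ is reversible with respect to $F(a)\,da$. Thus
$$\int_JK_0^T(a,[0,1])F(a)\,da=\int_0^1K_0^T(a,J)F(a)\,da\ge c/4.$$
By monotonicity the integrand on the left is at most $K_0^T(u,[0,1])$, which proves (14).

Throughout the stage $\nu(2m)\ge n/2$. Apply (13) over $T$ steps with the kernel $K_0$ and the nondecreasing function $g_i=1-\frac12 1_{[0,\sigma]}$. It shows that every point at least $T$ steps into its stage has $\nu(\sigma)\ge cn/\sqrt T$. Since $Q\ge r(1)\nu(\sigma)$, $r(1)\ge c$ and $U$ is large, such a point has
$$\beta^-\ge\underline\beta:=c_1/\sqrt T.\tag{15}$$

*(ii) A stage has between $c_2n$ and $CBn$ steps, where $c_2=c_1/10$.* By (4) and (15), $\Delta$ is conditionally dominated by an exponential variable, of mean $C\sqrt n$ in the first $T$ steps and of mean $\sqrt T/c_1$ afterwards. Except with probability $e^{-cT}$, the first $c_2n$ steps lower $f$ by at most
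$$\frac{2\sigma}n\Big(CT\sqrt n+\frac{c_2n\sqrt T}{c_1}\Big)\le m\Big(\frac CU+0.2\Big)<0.4m.$$
This does not end the stage. On the other hand, by (4), each regular step lowers $f$ by at least $cm/(Bn)$ with conditional probability at least $1/2$. Except with probability $e^{-cn}$, the stage ends within $CBn$ regular steps.

*(iii) A fixed fraction of the coordinates is far from zero.* Let $\theta_s=c_3/m_s$ and $V_s(u)=\cosh\theta_su$, where $c_3\le1/4$ is a small constant. In stage $s$, let $(\theta,V)$ be either $(\theta_s,V_s)$ or $(\theta_{s+1},V_{s+1})$.

For $0\le\beta\le\underline\beta$, the variable $w$ in the definition of $K_\beta$ has density at most $Cq$, and hence variance at least $c$. Its mean is therefore at most $r(u/\sigma)-c\beta$. By Taylor's formula,
$$K_\beta V(u)-V(u)\le\theta\sigma\sinh(\theta u)\,\big(r(u/\sigma)-c\beta\big)+C\theta^2\sigma^2V(u).$$
Now $V-1\le\sinh\theta u\le\theta uV$ and $u\,r(u/\sigma)\le C\sigma$, while $\theta\sigma\sqrt T\in\{c_3,2c_3\}$. If $c_3$ is small enough in terms of $c_1$, it follows that
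$$K_0V\le2^{1/T}V,\qquad K_{\underline\beta}V-2\le(1-c/T)(V-2).$$

Let $\mathcal K_l$ be the product of $l$ kernels, the first $T$ equal to $K_0$ and the rest to $K_{\underline\beta}$. By (15), Lemma 2 applies to $\mathcal K_l$ and nondecreasing functions, starting from $z^s$. The last display gives $\mathcal K_lV\le2+2e^{-c(l-T)_+/T}V$. Put $A_1=e^{10L}$ and note that $V_{s+1}\le2V_s^2$. For $C_*$ large we obtain
$$\mathcal K_lV_s\le4V_s\quad(l\ge0),\qquad\mathcal K_lV_{s+1}\le2+(V_s/A_1)^2\quad(l\ge c_2n).\tag{16}$$

For $A\ge1$ define
$$\Psi_s^A(x)=\frac1{n\theta_s}\sum_i\log\Big(1+\frac{V_s(x_i)}A\Big).$$
Put $A_0=100/c_3$, and let $A$ be $A_0$ or $A_1$. By (1) and the law of large numbers, with high probability $\sum_iV_0(x_i^0)\le2n$. Then $\Psi_0^A(z^0)\le2/(A\theta_0)$. Apply (13) with $g_i=1+V_{s+1}/A$ for every possible length of the stage. Using (16), $\theta_{s+1}=2\theta_s$ and $\log(1+2/A+v^2)\le2/A+2\log(1+v)$, we get
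$$\Psi_{s+1}^A(z^{s+1})\le\Psi_s^{A_1}(z^s)+\frac1{\theta_{s+1}}\Big(\frac2A+\frac{\log^2n}n\Big).\tag{17}$$

We claim that
$$\Psi_s^{A_1}(z^s)\le m_s/100.\tag{18}$$
If $\epsilon\ge n^{-1/2}$, sum (17) with $A=A_1$. The left side of (18) is then at most $(2/c_3)(2\epsilon^{10}+n^{-1}\log^2n)$, which is at most $\epsilon/100\le m_s/100$.

If $\epsilon<n^{-1/2}$, then $A_1\ge n^5$, and it suffices to show that $V_s(z_i^s)\le n^3$ for all $i$. This holds for $s=0$. If it holds for $s$, then $\mathcal K_lV_{s+1}(z_i^s)\le3$ for $l\ge c_2n$. Apply Lemma 2 with $g_i=V_{s+1}$ for one coordinate and with the constant 1 for the others. The bound fails for a given $i$ and stage length $l$ with probability at most $3n^{-3}$. The sum over $i$, $l$ and $s$ is $o(1)$. This proves (18).

From (17) and (18), $\Psi_s^{A_0}(z^s)\le m_s/10$ for every $s$. Apply (13) with $g_i=1+V_s/(4A_0)$ and use the first part of (16). Every point $x$ of stage $s$ then satisfies $\Psi_s^{4A_0}(x)\le m/8$. With $C_3=c_3^{-1}\log(8A_0)$, this implies
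$$\frac1n\sum_i(x_i-C_3m)_+\le m/8.$$
If a fraction $p$ of the coordinates exceeds $m/4$, then $m/2<f(x)\le m/4+pC_3m+m/8$. Hence
$$\nu(m/4)\le(1-\varphi)n,\qquad\text{where }\varphi=1/(8C_3)\le1/8.\tag{19}$$

*(iv) Coordinates do not accumulate at zero.* In the variable $a=u/\sigma$, the kernel $K_{\bar\beta}$ is reversible with respect to the density
$$e^{-2\bar\beta a}\int_{-a}^\infty q(w)e^{-\bar\beta w}\,dw.$$
Indeed, the product of this density with the transition density to $a'$ is $q(a'-a)e^{-\bar\beta(a+a')}$, which is symmetric. Let $\pi=\pi_s$ be the corresponding probability law of $u$. Its density in the variable $a$ is, uniformly,
$$(1+o(1))\,2\bar\beta e^{-2\bar\beta a}F(a).\tag{20}$$
In particular $\pi[0,t]=1-e^{-2Bt/m}+o(1)$, and $\pi[0,t]\ge0.45(1-e^{-2Bt/m})$. Choose $B$ with $e^{-B/4}=\varphi/4$. Then $\pi[0,m/8]\ge1-\varphi/2$.

Divide each stage into blocks of $\lfloor n^{0.9}\rfloor$ steps, the last possibly shorter. By (ii) there are $O(n^{0.2})$ blocks in all; number them $j=0,1,\dots$. Put
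$$\zeta=n^{-1/4},\qquad\gamma_j=(1-\varphi/2)(1+\zeta)^j,\qquad d_j=(j+1)n^{0.27}(1+\zeta)^j.$$
For all the indices that occur, $\gamma_j\le1-\varphi/3$ and $d_j=O(n^{0.47})$. Consider the condition
$$\nu(t)\le\gamma_j\,n\,\pi[0,t]+d_j\qquad\text{for }0\le t\le m/8.\tag{21}$$
We claim that it holds with index $j$ at the first point of block $j$, and with index $j+1$ at all points of that block.

At $x^0$, (1) and Chernoff's bound, applied at the multiples of $1/n$, give with high probability $\nu(t)\le2nt+n^{0.27}$ for $t\le1/8$. By concavity of $1-e^{-2Bt}$, we have $\gamma_0\pi[0,t]\ge2t$ in this range. So (21) holds initially.

Suppose that it holds at the first point $x$ of block $j$. For $t\ge m/8$, (19) gives $\nu(m/4)\le(1-\varphi/2)^2n\le\gamma_jn\pi[0,t]$. Thus $\nu(\min(t,m/4))\le\gamma_jn\pi[0,t]+d_j$ for every $t\ge0$. Integrating over level sets, every nonincreasing $g$ with values in $[0,1]$ satisfies
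$$\sum_{i:\,x_i\le m/4}g(x_i)\le\gamma_jn\int g\,d\pi+d_j.$$

Take $g(u)=K_{\bar\beta}^l(u,[0,t])$, with $l\le n^{0.9}$ and $t\le m/8$. By stationarity $\int g\,d\pi=\pi[0,t]$. To treat $u>m/4$, note that the chain dominates the random walk whose steps, in units of $\sigma$, have density proportional to $q(w)e^{-\bar\beta w}$. That walk must descend by $\sqrt T/8$ to reach $[0,t]$. With $\lambda=n^{-0.45}\ge\bar\beta$, the exponential Chebyshev inequality gives
$$g(u)\le\exp\big(-\lambda\sqrt T/8+l(\lambda+\bar\beta)^2/2\big)\le\exp\big(2-\lambda\sqrt T/8\big)\le1/n.$$
Hence $\sum_ig(x_i)\le\gamma_jn\pi[0,t]+d_j+1$.

Now apply (13) with $g_i=1+\zeta1_{[0,t]}$, and use $\log(1+\zeta)\ge\zeta/(1+\zeta)$. After $l$ steps of the block,
$$\nu(t)\le(1+\zeta)\big(\gamma_jn\pi[0,t]+d_j+1+\zeta^{-1}\log^2n\big).$$
We use this for $t=m/8$ and for those smaller $t$ at which $n\pi[0,t]$ is an integer. Rounding any other $t$ upward adds at most 2. This gives (21) with index $j+1$. The condition survives a change of stage, because its range shrinks and $\pi_{s+1}[0,t]=\pi_s[0,2t]\ge\pi_s[0,t]$. The claim is proved.

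*(v) The next step is regular.* The functions $r(u/\sigma)$ and $\log(1/F(u/\sigma))$ are bounded and nonincreasing. They vanish for $u\ge m/8$, since $\sqrt T/8>n^{1/3}$. Moreover
$$\int_0^\infty r(a)F(a)\,da=\int_0^\infty w^2q(w)\,dw\le\frac12,\qquad\int_0^\infty F(a)\log\frac1{F(a)}\,da\le C.$$
By (20) and (21),
$$Q\le(1-\varphi/3+o(1))\,n\bar\beta+O(n^{0.47}),\qquad\Lambda\le Cn\bar\beta+O(n^{0.47})\le CBU\sqrt n.$$
Thus $\Lambda\le n^{0.6}$. Since $\bar\beta\ge BU/(2\sqrt n)$ and $U$ is large,
$$\beta^+\le(1-\varphi/3+o(1))\bar\beta+C/\sqrt n\le\bar\beta.$$
The next step is regular, and the induction is closed.

With high probability, then, the algorithm reaches $R_\epsilon$ after $O(n^{1.1})$ steps. At each point visited before that, Lemma 1 shows that an iteration succeeds with probability at least
$$e^{-\Lambda}\,cn^{-1/2}\exp(-2n\bar\beta^2)\ge\exp(-CBU\sqrt n).$$
Given the sequence of accepted points, the waiting times are geometric. Markov's inequality gives $N\le n^2\exp(CBU\sqrt n)$ with high probability. Since $BU\sqrt n=B\sqrt{C_*nL}$, the theorem follows. ∎

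## Stopping and rates of convergence

Solis and Wets ask for a number of iterations after which the probability of being outside the optimality region is below a prescribed level. On P, for any level in $[0.01,1/2)$ and in the range of the two theorems, the least such number over all step size rules is $\exp\Theta(\sqrt{nL})$. Their local convergence theorem therefore cannot be supplemented by a bound polynomial in $n$ for these methods, even for a linear objective, a simplex, a random start and a fixed small accuracy. Reversals do not change this.

The order of the exponent stops depending on the accuracy at $\epsilon=1/n$. From there down to $\exp(-n^{1/10})$ it remains $\sqrt{n\log n}$.

We have not determined the constant in the exponent. The theorems also say nothing about methods that bias the center of the sample, adapt its covariance, search along lines, or project infeasible samples onto $S$. They show that a polynomial method for P must change something other than the step size.
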